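# Connected Client Scheduling in Blockchain-Aided Wireless Federated Learning: Convergence Limits and Loss of Linear Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract**—The blockchain-aided decentralized federated learning (BDFL) model of Li et al. caps each client's participation rate and imposes a connectivity constraint. We read this constraint as requiring the clients of each round to form a connected subnetwork. We study how far scheduling can improve the resulting convergence bound, for federated averaging with a small constant learning rate, at least two local steps, and smooth losses with bounded gradients. If no client holds more than half of the data, every scheduler has a worst-case error floor given by an explicit formula in the cuts of the network. When the rates have some slack and the scheduler may choose the aggregation weights, this floor is attained up to polylogarithmic factors on all unit-disk and all bounded-degree networks. For equal data sizes and rates on bounded-degree planar or unit-disk networks, the formula rules out linear speedup: in a wide range of learning rates, many connected clients are no better than one. On a wireless grid with suitable parameters, scheduling clients along random lines matches the lower bound up to a constant with the original aggregation rule.

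**Index Terms**—Federated learning, blockchain, client scheduling, network connectivity, convergence analysis, lower bound.

## I. Introduction

Federated learning (FL) trains a model on data that remain on user devices. BDFL replaces the central server by a ledger, to which the clients append one aggregated model per round. Since wireless clients have limited resources, only some of them can train in each round, and a scheduler must choose them.

Li et al. [1] minimize the training delay of BDFL under constraints that include topology connectivity and a participation rate $\beta_i$ for each client. With $U$ clients, equal data sizes and equal rates $\beta$, their convergence bound [1, Lemma 1] has the form

$$
\frac{2\Delta}{\eta HT}+G^2(1-\beta)^2+\text{terms that vanish with }\eta. \tag{1}
$$

Here $\eta$ is the learning rate, $H$ the number of local steps, $T$ the number of rounds, $G$ the gradient bound, and $\Delta$ the initial gap. The bound has two limitations. (a) For small $\beta$, its constant term is almost the trivial bound $G^2$. (b) It does not depend on the network, although neighboring clients may hold similar data and a connected group may therefore be a poor sample.

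In this paper, we ask what the best scheduler can guarantee in place of (1). Let $L$ be the smoothness constant and put $\gamma=\eta LH$. We consider $H\ge2$, $\gamma\le1/8$, $T\ge10^4/\gamma$, and no client holding more than half of the data. Our contributions are the following.

- We prove that every scheduler has a worst-case error floor $\Omega(G^2\Phi)$, where
$$
\Phi=\max_{\mathcal P}\sum_{A\in\mathcal P}\left(\frac{\gamma\,p(A)}{\gamma+p(A)+\kappa(A)}\right)^2. \tag{2}
$$
The maximum is over partitions of the clients, $p(A)$ is the data share of $A$, and $\kappa(A)$ is the least total rate of a set of clients covering the links that leave $A$. The scheduler may know the losses and use any convex aggregation weights.
- Under a slack condition on the rates, we construct a scheduler with floor $O(\nu^2G^2\Phi)$ up to polylogarithmic factors. It chooses its own weights and uses some clients as relays. Here $\nu$ is the largest number of mutually unlinked neighbors of a client, so $\nu\le5$ in unit-disk networks of any density. An example shows that a factor of order $\nu$ is necessary.
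- For equal data sizes and equal rates summing to $B$, every bounded-degree planar or unit-disk network has floor $\Omega(G^2\min\{\gamma,\gamma^2U/B^2\})$. Unconstrained sampling achieves $O(G^2(\gamma^2+\gamma/B))$. Thus, for $\gamma\ge B^2/U$, the $B$ connected clients do no better than one random client, up to a constant. A related bound holds for arbitrary algorithms in the first $O(U/B)$ rounds.
- On a wireless grid, with $B\le\sqrt U$ both powers of two, we attain this floor up to a constant using the aggregation rule of [1]. This determines the optimal number of rounds on the grid.

## II. Related Work

### A. Convergence under Partial Participation

Federated averaging with uniformly sampled clients was analyzed in [2], [3], where the sampling term decreases in proportion to the number of clients per round. This property is called linear speedup. Wang and Ji [4] treated arbitrary participation through the error accumulated over a window of rounds, and our Lemma 5 follows that approach. Cho et al. [5] analyzed cyclic participation. These works bound the error of a given participation pattern.

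Lower bounds caused by client drift are known under full participation [2], [6]. Cha et al. [7] proved lower bounds for shuffled gradient methods that hold for every order of the data. These results impose no graph constraint on the selected clients.

### B. Learning and Sampling on Networks

Gossip methods [8] use the graph to exchange models, and token methods [9] move one model along a Markov chain. The work in [10] selects neighbors using the graph structure. In our setting, aggregation is exact and consecutive rounds may use distant parts of the network. The graph restricts only who can train together. To our knowledge, the best achievable convergence under this restriction has not been determined.

We use several known tools. The rounding in Lemma 2 is systematic sampling [11] on a tree, as in dependent rounding [12] and digit scrambling [13]. The minimax argument in Lemma 3 follows Räcke [14], with the random partitions analyzed in [15], [16]. The planar bound uses separator theorems and their recursive application [17], [18]. Lemma 4 uses a discrete form of the classical smoothing property of the Radon transform [19].

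## III. System Model and Problem Formulation

### A. Federated Learning

Let $\mathcal U=\{1,\dots,U\}$ with $U\ge2$. Client $i$ has an $L$-smooth loss $F_i$ and a data share $p_i>0$, with $\sum_ip_i=1$. The global loss is $F=\sum_ip_iF_i$. For $A\subseteq\mathcal U$, we write $p(A)=\sum_{i\in A}p_i$, and likewise $\beta(A)$. Round $t$ has three steps.

**(1) Client Scheduling.** The scheduler chooses a set $S(t)$ and a probability vector $a(t)$ supported on it. We write $a_A(t)=\sum_{i\in A}a_i(t)$.

**(2) Local Training.** Starting from $w_i^0=w(t)$, each scheduled client computes $w_i^{h+1}=w_i^h-\eta\nabla F_i(w_i^h)$ for $0\le h<H$.

**(3) Aggregation and Mining.** The next block records

$$
w(t+1)=\sum_{i\in S(t)}a_i(t)\,w_i^H. \tag{3}
$$

The rule in [1, Eq. (3)] is the case $a_i(t)=p_i/p(S(t))$. We use exact gradients, so our lower bounds also apply to any model that permits gradient noise.

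### B. Network Model

The available links form a connected graph $\mathcal G$ on $\mathcal U$. Let $\nu$ be the largest number of mutually nonadjacent neighbors of any client. It is at most the maximum degree, and it is at most five in a unit-disk graph.

*Definition 1:* Given rates $\beta_i\in(0,1]$, let $\kappa(A)$ be the minimum of $\beta(X)$ over sets $X$ that contain an endpoint of every link between $A$ and $\mathcal U\setminus A$.

With this definition, $\Phi$ is given by (2). The trivial partition shows that $\Phi\ge\gamma^2/4$ whenever $\gamma\le1$.

### C. Problem Formulation

Let $\Gamma_i(t)$ indicate that $i\in S(t)$. Keeping the labels of [1], we consider

$$
\begin{aligned}
\textbf{P1}:\ \min\quad&\mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w(t))\|^2\\
\text{s.t.}\quad&\textbf{C1}:\ S(t)\text{ induces a connected subgraph of }\mathcal G,\\
&\textbf{C2}:\ |S(t)|\ge m,\\
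&\textbf{C4}:\ \frac1T\sum_{t=1}^T\mathbb E\,\Gamma_i(t)\le\beta_i\quad\forall i,
\end{aligned}
$$

in the worst case over the losses. A scheduler satisfying these constraints is *feasible*.

In [1], **C1** is written as $\lambda_2>0$ for the graph from which the training set is derived, and it constrains $S(t)$ in the scheduling subproblem. The form above is our reading of it. We omit the energy constraint **C3**, which can only strengthen our lower bounds. Our upper bounds count rounds and do not optimize the delay within a round.

*Lemma 1:*

(a) Under **C1** and **C4**, the expected number of rounds in which $S(t)$ meets both $A$ and its complement is at most $\kappa(A)T$.

(b) $\kappa(A\cup A')\le\kappa(A)+\kappa(A')$.

(c) If $X$ covers all links between different parts of a partition $\mathcal P$, then $\sum_{A\in\mathcal P}\kappa(A)\le(\nu+1)\beta(X)$.

*Proof.* In (a), such an $S(t)$ contains a link leaving $A$, and hence a member of the optimal cover. For (b), take the union of the two covers.

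For (c), cover the links leaving $A$ by $X\cap A$ together with the outside neighbors of $A\setminus X$. All these clients lie in $X$. A client of $X$ is used for its own part and for the other parts in which it has a neighbor outside $X$. Such neighbors in different parts are nonadjacent, so there are at most $\nu$ other parts. ∎

## IV. Proposed Schedulers for P1

In this section, $\gamma\le1/8$. Both schedulers divide time into independent windows of $R=\lfloor1/(8\gamma)\rfloor$ rounds, and neither looks at the losses. Throughout the paper, $c$ and $C$ denote positive absolute constants.

*Definition 2:* A random window has *variance at most $V$* if, for all $t\le R$ and all fixed vectors $g_i$ with $\|g_i\|\le1$,

$$
\mathbb E\Big\|\sum_{s=1}^t\sum_i(a_i(s)-p_i)g_i\Big\|^2\le V. \tag{4}
$$

### A. Rounding the Aggregation Weights

A group with a small cut can be reached only rarely, so it must receive its weight in large portions. The following procedure arranges this.

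Let $\mathcal L$ be a family of subsets that contains all singletons and in which any two sets are nested or disjoint. Give each $A\in\mathcal L$ a *quantum* $\delta_A\in\{1,\frac12,\frac14,\dots\}$. Starting from the partition $\{\mathcal U\}$, refine by the sets of $\mathcal L$ in order of nonincreasing quantum.

Put $X_{\mathcal U}(t)=t$. Whenever $A$ divides a current part $Q$ into nonempty sets $Q'=Q\cap A$ and $Q''=Q\setminus A$, draw an independent uniform $\phi_Q\in[0,1)$ and set

$$
X_{Q'}(t)=\delta_A\left\lfloor\frac{p(Q')}{p(Q)}\frac{X_Q(t)}{\delta_A}+\phi_Q\right\rfloor,\qquad X_{Q''}(t)=X_Q(t)-X_{Q'}(t). \tag{5}
$$

Finally, put $a_i(t)=X_{\{i\}}(t)-X_{\{i\}}(t-1)$. Let $\bar g_Q$ denote the $p$-weighted mean of the $g_i$ over $Q$.

*Lemma 2:* Each $A$ divides at most one part. Each $a(t)$ is a probability vector with mean $p$, and $a_A(t)$ is an integer multiple of $\delta_A$. The left side of (4) is at most

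$$
\sum_{A\text{ divides }Q}\min\{\delta_A^2,\ t\delta_Ap(A)\}\,\|\bar g_{Q'}-\bar g_{Q''}\|^2. \tag{6}
$$

*Proof.* See Appendix A.

### B. Scheduling on a General Network

We need the following slack in the rates.

*Condition S:* The clients can be partitioned into connected *cells* of at least $m$ clients, such that each $\beta_i$ is at least twice the data share of the cell containing $i$.

For $m=1$, this means $\beta_i\ge2p_i$. For equal data sizes, $\beta_i\ge2(\nu+1)m/U$ suffices. Indeed, each vertex of a depth-first spanning tree has at most $\nu$ children. Repeatedly cut off a lowest subtree with at least $m$ vertices, and attach the remainder to the last one. The resulting cells have at most $(\nu+1)m$ clients.

Let $p_{\min}=\min_ip_i$, and set

$$
n=\lceil\log_8(2U/p_{\min})\rceil,\qquad J=\lceil\log_2U\rceil,\qquad K=2176(\nu+1)\ln U.
$$

A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_n$, each refining the next, from the singletons to $\{\mathcal U\}$. For each $j<n$ and $A\in\mathcal P_j$, it also specifies a path $\pi_{j,A}$. This path joins the lowest-indexed client of $A$ to that of its parent in $\mathcal P_{j+1}$, and it is empty if they coincide.

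**Algorithm 1** (one window)

1. Draw a hierarchy from the distribution of Lemma 3.
2. For each of its sets $A$, let $\delta_A$ be the smallest member of $\{1,\frac12,\dots,2^{-J}\}$ that is at least $\min\{1,Kp(A)/\kappa(A)\}$.
3. Generate $a(1),\dots,a(R)$ by (5).
4. In round $t$, schedule the paths $\pi_{j,A}$ with $0<a_A(t)<1$, together with the cell of one client drawn from $a(t)$.

Scheduled clients with zero weight act as relays, and they count toward **C4**.

*Lemma 3:* Under Condition S, there is a distribution over hierarchies for which Algorithm 1 is feasible and has variance at most $V$, where

$$
\gamma^2V\le C\nu^2\log^4(2/p_{\min})\,\Phi.
$$

*Proof.* See Appendix B.

### C. Scheduling on a Wireless Grid

The *wireless grid* has $U=N^2$ clients at the integer points of an $N\times N$ square, with links between clients at distance at most $\sqrt5$. Let $N$ and $m\le N$ be powers of two, and let $p_i=1/U$ and $\beta_i=m/U$.

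Divide the grid into $m\times m$ blocks. In each block, label the rows by $\mathbb Z_m$, going up through the even rows and back down through the odd rows. Cyclically consecutive labels are then at most two rows apart.

**Algorithm 2** (one window)

1. Draw independent uniform $\xi,\phi\in[0,1)$ and $k_0\in\mathbb Z_m$.
2. Partition each block into the lines $\{(x,\ k+k_0+\lfloor\xi x+\phi\rfloor):0\le x<m\}$, $k\in\mathbb Z_m$.
3. List the $U/m$ lines block by block, in order of $k$. Apply (5) to the lines, with equal shares and with the dyadic intervals of this list in decreasing order of size, all with quantum one.
4. In each round, schedule the single line that receives weight one, and average its $m$ models equally.

Each line is connected, and each client is scheduled with probability exactly $m/U$. The algorithm is therefore feasible.

*Lemma 4:* Algorithm 2 has variance at most $30U/m^2$.

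*Proof.* See Appendix C.

## V. Convergence and Complexity Analysis

### A. Convergence Analysis

An *instance* consists of losses on a Euclidean space of any dimension and an initial model, subject to the following assumptions.

*Assumption 1:* Each $\nabla F_i$ is $L$-Lipschitz.

*Assumption 2:* $\|\nabla F_i(w)\|\le G$ for all $i$ and $w$.

*Assumption 3:* $F(w(1))-\inf F\le\Delta$.

*Theorem 1:* Let $H\ge2$, $\gamma\le1$, $\max_ip_i\le1/2$, and $T\ge10^4/\gamma$. For every network and all rates, there is an instance on which every feasible scheduler has

$$
\mathrm{Err}_T\ge c\left(\min\Big\{G^2,\frac{\Delta}{\eta HT}\Big\}+G^2\Phi\right). \tag{7}
$$

The scheduler may be randomized and adaptive, and it may know the instance.

*Proof.* See Appendix D.

The instances that give the term $G^2\Phi$ do not depend on $T$. If **C4** holds only in the limit, as in [1], then it holds with rates $2\beta_i$ for all large $T$. This changes $\Phi$ by a factor of at most four, so the floor persists.

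*Lemma 5:* If $\gamma\le1/8$, $T\ge1/\gamma$, and the windows are independent with variance at most $V$, then every instance satisfies

$$
\mathrm{Err}_T\le C\left(\frac{\Delta}{\eta HT}+\gamma^2G^2(1+V)\right).
$$

*Proof.* See Appendix E.

Lemmas 3 and 5, together with $\gamma^2\le4\Phi$, give the matching upper bound.

*Theorem 2:* Let $\gamma\le1/8$ and $T\ge1/\gamma$, and suppose Condition S holds. On every instance, Algorithm 1 achieves

$$
\mathrm{Err}_T\le C\left(\frac{\Delta}{\eta HT}+\nu^2\log^4(2/p_{\min})\,G^2\Phi\right). \tag{8}
$$

We now specialize to networks in the plane. Call $\mathcal G$ *$\sigma$-separable* if, from every subgraph on $k$ vertices, one can delete at most $\sigma\sqrt k$ vertices and leave components of size at most $3k/4$. Planar graphs have this property with $\sigma=2\sqrt2$ [17]. Unit-disk graphs of maximum degree $D$ have it with $\sigma=O(\sqrt{D+1})$ [18]. Below, $c'$ denotes positive constants that depend only on $\sigma$ and $\nu$.

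*Corollary 1:* Let $\mathcal G$ be $\sigma$-separable, with $p_i=1/U$, $\beta_i=B/U$, $B\ge1$, and $\gamma\le1$. Then

$$
\Phi\ge c'\min\{\gamma,\ \gamma^2U/B^2\}. \tag{9}
$$

*Proof.* See Appendix F.

For comparison, drop **C1** and sample $B$ uniform clients independently in each round. The window variance is at most $R/B$, so Lemma 5 gives the floor $O(G^2(\gamma^2+\gamma/B))$. Connectivity therefore costs a factor $\Omega(B)$ throughout the range $B^2/U\le\gamma\le1/(8B)$.

*Theorem 3:* On the wireless grid of Section IV-C, let $\gamma\le1/8$ and $T\ge1/\gamma$. There is a feasible scheduler that selects exactly $m$ clients per round, averages them equally, and achieves on every instance

$$
\mathrm{Err}_T\le C\left(\frac{\Delta}{\eta HT}+G^2\min\Big\{\gamma,\frac{\gamma^2U}{m^2}\Big\}\right). \tag{10}
$$

For $H\ge2$ and $T\ge10^4/\gamma$, the minimum of this bound and $G^2$ is optimal up to a constant.

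*Proof.* Algorithm 2 has variance at most $30U/m^2$. Choosing one of its lines uniformly and independently in each round gives variance at most $R$. Use the better option and apply Lemma 5. Optimality follows from Theorem 1 and Corollary 1 with $B=m$. ∎

### B. Complexity Analysis

Each round requires a new block, so a bound on the number of rounds also bounds the amount of mining.

*Corollary 2:* Take the network, shares and rates of Corollary 1, with $H\ge2$ and $\epsilon^2\le c'\min\{G^2,L\Delta\}$. For any $\eta\le1/(LH)$, a feasible scheduler that guarantees $\mathrm{Err}_T\le\epsilon^2$ on all instances needs

$$
T\ge c'\,\frac{L\Delta}{\epsilon^2}\min\left\{\frac{G^2}{\epsilon^2},\ \frac{G\sqrt U}{B\epsilon}\right\}. \tag{11}
$$

On the wireless grid of Section IV-C, this order is achievable.

*Proof.* Instance 1 of Appendix D excludes $T<10^4/\gamma$. Then (7) and (9) force $T\ge cL\Delta/(\gamma\epsilon^2)$ and $c'\min\{\gamma,\gamma^2U/B^2\}\le\epsilon^2/G^2$, which give (11). For achievability, use (10) with $\gamma=c\max\{\epsilon^2/G^2,\ \epsilon B/(G\sqrt U)\}$. ∎

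For example, let $G^2\le L\Delta$ and $\epsilon=G/B$, where $B\le U^{1/4}$ is large. Unconstrained sampling needs $O(BL\Delta/\epsilon^2)$ rounds, whereas connected scheduling needs $\Omega(B^2L\Delta/\epsilon^2)$.

Methods that store gradients, such as [2], are not of the form (3) and can remove the long-run floor. However, no method avoids the cost of connectivity early in training.

*Proposition 1:* Take the network, shares and rates of Corollary 1, with $G^2\le L\Delta$ and $T\le c'U/B$. Suppose an algorithm chooses $S(t)$ from its past observations and is then given the complete losses of those clients. If it satisfies **C1** and **C4** on every instance, then on some instance its output $\hat w$ has

$$
\mathbb E\|\nabla F(\hat w)\|^2\ge c'G^2\min\{1/T,\ U/(BT)^2\}.
$$

*Proof.* See Appendix F.

On the instances used in that proof, $BT$ unconstrained uniform samples give error $O(G^2/(BT))$.

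## VI. Further Network Examples

### A. Expanders

Let $p_i=1/U$ and $\beta_i=B/U$. Suppose $\mathcal G$ has maximum degree $D$ and algebraic connectivity $\lambda_2$. A set with $p(A)\le1/2$ has at least $\lambda_2|A|/2$ outgoing links, so $\kappa(A)\ge\lambda_2Bp(A)/(2D)$. At most one part of a partition is larger. Using $(\gamma+\kappa)^2\ge4\gamma\kappa$, we obtain

$$
\Phi\le\gamma^2+\frac{D\gamma}{2\lambda_2B}.
$$

Under Condition S, bounded-degree expanders thus retain linear speedup up to polylogarithmic factors.

### B. Networks with Hubs

The dependence on $\nu$ in Theorem 2 cannot be removed. Take $d\ge2048$ mutually linked hubs. For each pair of hubs, add a leaf linked to both. Let $p_i=1/U$, $\beta_i=1/d$, $m=1$, and $\gamma=256/d$. Condition S holds, and $\nu=d-1=\Theta(\sqrt U)$.

*Proposition 2:* On this network, $\Phi\le3\gamma^2$. Yet there is an instance on which every feasible scheduler has $\mathrm{Err}_T\ge cG^2\gamma$ for all $T\ge C/\gamma^2$. The floor therefore exceeds $G^2\Phi$ by a factor $\Omega(\nu)$.

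*Proof.* See Appendix F.

## VII. Conclusion

We have bounded what any scheduler can achieve for federated averaging under the connectivity and participation constraints of BDFL. Under the stated assumptions, the cut formula (2) gives the best error floor up to polylogarithmic factors on unit-disk and bounded-degree networks. On bounded-degree networks in the plane, connectivity removes linear speedup over a wide range of learning rates. On the wireless grid, random lines are optimal up to a constant.

Several questions remain open. The correct dependence on $\nu$ lies between $\nu$ and $\nu^2$, up to logarithms. We have shown that the distribution in Lemma 3 exists, but have not analyzed the time needed to compute it. It would also be useful to attain (8) with the data-size weights of [1] on every network.

## Appendix A: Proof of Lemma 2

Suppose $A$ divides $Q$. An earlier set that contains $Q$ meets $A$ and is not contained in $A$, so it contains $A$. Conversely, an earlier set that contains $A$ meets $Q$, so it contains $Q$. Thus $A$ determines which earlier sets contain $Q$, and this determines $Q$.

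The quanta are nonincreasing powers of two. By induction, when $A$ is processed, every current $X_Q(t)$ is a multiple of $\delta_A$, is nondecreasing in $t$, and vanishes at $t=0$. Monotonicity is preserved because both $\lfloor\alpha k+\phi\rfloor$ and $k-\lfloor\alpha k+\phi\rfloor$ are nondecreasing in the integer $k$ for $0<\alpha<1$. Once processed, $A$ is a union of current parts. This proves that $a(t)$ is a probability vector with $a_A(t)\in\delta_A\mathbb Z$.

Fix $t$. Put $\alpha=p(Q')/p(Q)$ and $e_Q=X_{Q'}(t)-\alpha X_Q(t)$. Given all phases other than $\phi_Q$, the variable $e_Q$ has mean zero and second moment at most $\min\{\delta_A^2,\delta_A\alpha X_Q(t)\}$. Hence $\mathbb EX_Q(t)=tp(Q)$ for all parts, which gives $\mathbb Ea(t)=p$ and

$$
\mathbb Ee_Q^2\le\min\{\delta_A^2,\ t\delta_Ap(A)\}.
$$

Errors from earlier divisions do not depend on $\phi_Q$, so the $e_Q$ are uncorrelated. Finally,

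$$
X_{Q'}\bar g_{Q'}+X_{Q''}\bar g_{Q''}-X_Q\bar g_Q=e_Q(\bar g_{Q'}-\bar g_{Q''}).
$$

Summing over all divisions gives the vector in (4), and (6) follows. ∎

## Appendix B: Proof of Lemma 3

**Connectivity.** Consider the lowest-level set containing the support of $a(t)$. The sets with $0<a_A(t)<1$ are exactly the sets at lower levels that meet the support. Their paths connect every support client to the lowest-indexed client of that set. The added cell meets the support. Hence **C1** and **C2** hold.

**Variance.** Fix any hierarchy. By Lemma 2, we may take $V=4\sum_A\min\{\delta_A^2,R\delta_Ap(A)\}$. Group the sets into at most $n(J+1)$ classes by level and quantum. The sets in each class are disjoint. A class with quantum $2^{-J}$ contributes at most one to the sum.

In a class with a larger quantum $\delta$, every set satisfies $\kappa(A)\le2Kp(A)/\delta$. By Lemma 1(b), so does every union of these sets. Keep the sets with share at least $\delta/R$. Merge the others greedily into unions with shares in $[\delta/R,2\delta/R)$, leaving a remainder of share below $\delta/R$.

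If this produces $k$ sets apart from the remainder, the class contributes at most $(2k+1)\delta^2$. Each of the $k$ sets satisfies

$$
\frac{\gamma+p(A)+\kappa(A)}{p(A)}\le\frac{\gamma R}{\delta}+1+\frac{2K}{\delta}\le\frac{4K}{\delta}.
$$

Therefore $\Phi\ge k\gamma^2\delta^2/(16K^2)$. Since also $\Phi\ge\gamma^2/4$, we obtain $\gamma^2V\le144\,n(J+1)K^2\Phi$. This is the claimed bound, because $U\le1/p_{\min}$.

**Participation.** If $\delta_A=1$, the event $0<a_A(t)<1$ never occurs. Otherwise, Markov's inequality bounds its probability by $p(A)/\delta_A\le\kappa(A)/K$. By Condition S, client $i$ is scheduled in any round with probability at most

$$
u_i=\frac{\beta_i}{2}+\sum_{(j,A):\,i\in\pi_{j,A}}\frac{\kappa(A)}{K}.
$$

There are finitely many hierarchies. By the minimax theorem, some distribution over them has $\mathbb Eu_i\le\beta_i$ for all $i$, provided the following holds: for every $y\ge0$ with $\sum_i\beta_iy_i=1$, some hierarchy has $\sum_iy_iu_i\le1$.

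Fix such a $y$ and put $y_i'=y_i+1/U$, so that $\sum_i\beta_iy_i'\le2$. Give each link $ij$ the length $y_i'+y_j'$, and use shortest-path distances. Distinct clients are at distance at least $2/U$. Since $2p_i\le\beta_i\le1$, the diameter is at most $2\sum_iy_i'\le2/p_{\min}$.

We use [16, Lemma 3.1]. For every finite metric space and every $d>0$, there is a random partition into sets of diameter at most $d$ with the following property. For all $v$ and $0<r\le d/8$, the closed ball $\mathrm{Ball}(v,r)$ lies in one part with probability at least

$$
\left(\frac{|\mathrm{Ball}(v,d/8)|}{|\mathrm{Ball}(v,d)|}\right)^{16r/d}.
$$

Draw such partitions for $d_j=8^j/U$, $0\le j<n$. Let $\mathcal P_j$ be the common refinement of those with index at least $j$, and let $\mathcal P_n=\{\mathcal U\}$. Every part of $\mathcal P_j$ has diameter at most $d_j$, and $\mathcal P_0$ consists of singletons.

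Let $q_j$ be the probability that the $j$th drawn partition cuts $\mathrm{Ball}(v,r)$. For $d_j<8r$, use $q_j\le1$. For the other indices, use

$$
d_jq_j\le16r\ln\frac{|\mathrm{Ball}(v,d_j)|}{|\mathrm{Ball}(v,d_j/8)|},
$$

whose right side telescopes. It follows that

$$
\sum_jd_j\Pr[\mathcal P_j\text{ cuts }\mathrm{Ball}(v,r)]\le\frac87\sum_jd_jq_j\le\frac87\Big(\frac{64}{7}+16\ln U\Big)r\le34r\ln U.
$$

Let $X_j$ consist of the clients $v$ for which $\mathcal P_j$ cuts $\mathrm{Ball}(v,2y_v')$. For any link between different parts, the endpoint with larger $y'$ lies in $X_j$. Moreover, $\mathbb E\sum_jd_j\beta(X_j)\le136\ln U$. Fix an outcome that satisfies this bound, and let the $\pi_{j,A}$ be shortest paths.

The total $y$-value of the clients on $\pi_{j,A}$ is at most its length, which is at most $8d_j$. Lemma 1(c) now gives

$$
\sum_iy_iu_i\le\frac12+\frac{8(\nu+1)}{K}\sum_jd_j\beta(X_j)\le1.
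$$

Thus **C4** holds. ∎

## Appendix C: Proof of Lemma 4

Conditional on the lines, Lemma 2 bounds the variance by $\sum_Q\|\bar g_{Q'}-\bar g_{Q''}\|^2$, where $Q$ ranges over dyadic intervals of lines. Fewer than $U/m^2$ intervals span more than one block, and each contributes at most four. It suffices to show that the intervals within one block contribute at most $8\pi$ in expectation.

Within a block, expand $g(x,y)=\sum_\omega\hat g_x(\omega)e^{\mathrm i\omega y}$, where $\omega\in\frac{2\pi}{m}\mathbb Z\cap(-\pi,\pi]$. Parseval's identity gives $\sum_\omega\|\hat g_x(\omega)\|^2\le1$. With $\ell(x)=\lfloor\xi x+\phi\rfloor$, the mean over line $k$ is

$$
\sum_\omega b(\omega)e^{\mathrm i\omega(k+k_0)},\qquad b(\omega)=\frac1m\sum_x\hat g_x(\omega)e^{\mathrm i\omega\ell(x)}.
$$

There are $m/(2s)$ intervals whose halves contain $s$ lines. Taking the difference of the two half-means multiplies frequency $\omega$ by a factor of modulus at most $\min\{s|\omega|,2\}$. Averaging over $k_0$ removes the cross terms between frequencies. The expected contribution of the block is therefore at most

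$$
\sum_{\omega\ne0}\mathbb E\|b(\omega)\|^2\sum_{s=1,2,4,\dots}\frac m{2s}\min\{s^2\omega^2,4\}\le\sum_{\omega\ne0}4m|\omega|\,\mathbb E\|b(\omega)\|^2. \tag{12}
$$

For $z=x-x'\ge1$, the difference $\ell(x)-\ell(x')$ is distributed as a uniform member of $\{0,\dots,z-1\}$ plus an independent fair bit. Hence

$$
\mathbb Ee^{\mathrm i\omega(\ell(x)-\ell(x'))}=\frac{1+e^{\mathrm i\omega}}2\cdot\frac{e^{\mathrm i\omega z}-1}{z(e^{\mathrm i\omega}-1)}=\mu\int_0^1e^{\mathrm i\omega uz}\,du,
$$

where $\mu=\frac\omega2\cot\frac\omega2\in[0,1]$. The final expression also holds for negative $z$, by conjugation. Writing $v_x=\hat g_x(\omega)$ and expanding the square gives

$$
m^2\,\mathbb E\|b(\omega)\|^2=\mu\int_0^1\Big\|\sum_xv_xe^{\mathrm i\omega ux}\Big\|^2du+(1-\mu)\sum_x\|v_x\|^2\le\frac{2\pi}{|\omega|}\sum_x\|v_x\|^2.
$$

The last step extends the integral to a full period. Substitution into (12) gives at most $8\pi$. Since $4+8\pi<30$, the lemma follows. ∎

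## Appendix D: Proof of Theorem 1

We give three instances and take the one with the largest lower bound.

**Instance 1: the initial gap.** Let $g^2=\min\{G^2,\Delta/(\eta HT+1/L)\}$. Every client has the scalar loss that equals $Lw^2/2$ for $|w|\le g/L$ and continues linearly outside this interval. Start at $w(1)=g/L+\eta HTg$.

The initial gap is at most $\Delta$, and the gradient equals $g$ for $T$ rounds. Thus $\mathrm{Err}_T=g^2$, for every $T$. For $T\ge1/\gamma$, this gives the first term of (7).

**Normalization.** Suppose the functions $f_i$ are 4-smooth with gradients bounded by 4, and put $f=\sum_ip_if_i$. Then

$$
F_i(w)=\frac{G^2}{4L}f_i(Lw/G) \tag{13}
$$

satisfies Assumptions 1 and 2. In the variable $x=Lw/G$, the learning rate is $\bar\eta=\eta L/4$, so $H\bar\eta=\gamma/4$. Also, $\|\nabla F\|=(G/4)\|\nabla f\|$.

Let $\psi(x)=\|x\|^2/2$ for $\|x\|\le2$, and $\psi(x)=2\|x\|-2$ otherwise. The next two instances have $f=\psi$ and $x(1)=0$, so Assumption 3 holds.

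If $f_i(x)=\psi(x)-\langle z_i,x\rangle$, with $\|z_i\|\le2$ and $\sum_ip_iz_i=0$, then all iterates stay in the ball of radius two. Therefore $\nabla f(x(t))=x(t)$ and

$$
x(t+1)=(1-\theta)x(t)+\theta\sum_ia_i(t)z_i,\qquad\theta=1-(1-\bar\eta)^H\in[\gamma/8,\gamma/4]. \tag{14}
$$

**Instance 2: the cuts.** Let $\mathcal P$ attain (2). Use (14) with $z_i=(\mathbf 1_{i\in A}-p(A))_{A\in\mathcal P}$, which has norm at most $\sqrt2$. Put $\lambda_A=\gamma+p(A)+\kappa(A)$. The sets with $\lambda_A>1/4$ contribute at most $16\gamma^2$ to $\Phi$.

For any other set $A$, let $k=\lfloor1/(4\lambda_A)\rfloor\ge1/(8\lambda_A)$. Call a start time $t\le T-k$ *clean* if none of $S(t),\dots,S(t+k-1)$ meets both $A$ and its complement. By Lemma 1(a), the expected number of clean times is at least $T-k-k\kappa(A)T\ge T/2$.

Summing coordinate $A$ of (14) gives

$$
x_A(t+k)-x_A(t)+\theta\sum_{s=t}^{t+k-1}x_A(s)=\theta\Big(\sum_{s=t}^{t+k-1}a_A(s)-kp(A)\Big).
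$$

At a clean time, every $a_A(s)$ in this sum is zero or one. Since $kp(A)\le1/4$, the right side has modulus at least $\theta kp(A)$. Hence

$$
(\theta kp(A))^2\le3\Big(x_A(t+k)^2+x_A(t)^2+\theta^2k\sum_{s=t}^{t+k-1}x_A(s)^2\Big).
$$

Summing over clean times and using $\theta k\le1$, we obtain

$$
\frac1T\sum_{t=1}^T\mathbb Ex_A(t)^2\ge\frac{(\theta kp(A))^2}{18}\ge c\Big(\frac{\gamma p(A)}{\lambda_A}\Big)^2.
$$

Adding the coordinates gives $\mathrm{Err}_T\ge cG^2(\Phi-16\gamma^2)$.

**Instance 3: client drift.** Since $\max_ip_i\le1/2$, some set $A$ has $p(A)\in[1/3,2/3]$. Put $s_i=\mathbf 1_{i\in A}-p(A)$, so that $|s_i|\in[1/3,2/3]$. On $\mathbb R^2$, define

$$
f_i(x)=\psi(x)-s_i\sin x_1\,(1+\sin x_2).
$$

These functions are 3-smooth, with gradients bounded by 4. Let $M_i(x)$ be the displacement after $H$ local steps from $x$. Its norm is at most $\gamma$, and its Lipschitz constant is at most $(1+3\bar\eta)^H-1\le2\gamma$.

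We first show that every client drifts upward from the origin. By reflecting $x_1$, we may assume $s=s_i>0$. The local iterates $(u_h,v_h)$ satisfy

$$
\begin{aligned}
u_{h+1}&=(1-\bar\eta)u_h+\bar\eta s\cos u_h\,(1+\sin v_h),\\
v_{h+1}&=(1-\bar\eta)v_h+\bar\eta s\sin u_h\cos v_h.
\end{aligned}
$$

By induction, $0\le u_h,v_h\le2h\bar\eta\le1/2$. In this range, $\cos u\ge7/8$ and $\sin u\ge7u/8$. Also, $(1-\bar\eta)^H\ge3/4$. Therefore $u_h\ge h\bar\eta s/2$, and $H\ge2$ gives

$$
v_H\ge\frac{\bar\eta s}{2}\sum_{h<H}u_h\ge\frac{\bar\eta^2s^2H(H-1)}8\ge c_0\gamma^2,\qquad c_0=\frac1{2304}.
$$

Whatever the aggregation weights, it follows that

$$
x_2(t+1)-x_2(t)\ge\max\{c_0\gamma^2-2\gamma\|x(t)\|,\ -\gamma\}.
$$

Let $\rho(t)=\min\{\|x(t)\|,1\}\le\|\nabla f(x(t))\|$, and let $\zeta(t)$ be the projection of $x_2(t)$ onto $[-\gamma,\gamma]$. In one round, $\zeta$ decreases by at most $2\gamma\rho(t)$. If $\rho(t)\le c_0\gamma/4$, it increases by at least $c_0\gamma^2/2$. In either case,

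$$
\zeta(t+1)-\zeta(t)\ge c_0\gamma^2/2-4\gamma\rho(t).
$$

Summing gives $\frac1T\sum_t\rho(t)\ge c_0\gamma/8-1/(4T)\ge c_0\gamma/16$. Thus $\mathrm{Err}_T\ge cG^2\gamma^2$.

Since $\max\{\Phi-16\gamma^2,\gamma^2\}\ge\Phi/17$, the three instances prove (7). ∎

## Appendix E: Proof of Lemma 5

Condition on the model $x$ at the start of a window. Let $w_0=x,\dots,w_R$ be the models in that window, and write $|Y|=(\mathbb E\|Y\|^2)^{1/2}$. Set

$$
v=\nabla F(x),\quad q=\gamma R\in[\tfrac1{16},\tfrac18],\quad b=\frac{G\sqrt V}R+\gamma G,\quad\rho=\max_{t\le R}L|w_t-x|.
$$

Local iterates stay within $\eta HG$ of their starting model. Replacing their gradients by $\nabla F_i(x)$ therefore causes an error of at most $L\|w_s-x\|+\gamma G$ in the round that starts at $w_s$. Applying (4) with $g_i=\nabla F_i(x)/G$ gives

$$
w_t-x=-\eta H(tv+Re_t),\qquad|e_t|\le b+\rho.
$$

Hence $\rho\le q(\|v\|+b+\rho)$, and so $\rho\le(\|v\|+b)/7$. It follows that

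$$
|e_R|^2\le\|v\|^2/2+3b^2,\qquad|\nabla F(w_t)|^2\le3\|v\|^2+b^2.
$$

Since $w_R=x-(q/L)(v+e_R)$, smoothness yields

$$
\mathbb EF(w_R)\le F(x)-\frac q{2L}\big(\|v\|^2-|e_R|^2\big)\le F(x)-\frac q{4L}\big(\|v\|^2-6b^2\big).
$$

Sum over $\lceil T/R\rceil$ windows. The average of $\mathbb E\|v\|^2$ is at most $4\Delta/(\eta HT)+6b^2$. These windows contain at most $2T$ rounds, so $\mathrm{Err}_T\le24\Delta/(\eta HT)+38b^2$. Finally, $b\le\gamma G(16\sqrt V+1)$. ∎

## Appendix F: Proofs for Planar and Hub Networks

**A partition of a separable network.** Fix an integer $1\le r\le U$. Recursively delete separators from all components with more than $r$ clients. When a component of size $s$ is separated, charge $\sigma/\sqrt s$ to each of its clients. The successive components containing a client shrink by a factor of at least $4/3$, so its total charge is at most $8\sigma/\sqrt r$. The deleted set $X$ thus has at most $8\sigma U/\sqrt r$ clients.

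Merge the remaining components and the singletons of $X$ greedily into $k$ sets with sizes in $[r,3r]$. Then $k\ge U/(3r)$, and Lemma 1(c) gives

$$
\bar\kappa:=\frac1k\sum_A\kappa(A)\le24(\nu+1)\sigma\,\frac{B\sqrt r}{U}. \tag{15}
$$

**Proof of Corollary 1.** Take $r=\lceil\gamma U\rceil$. By convexity of $x^{-2}$ and (15),

$$
\Phi\ge\frac{k(\gamma r/U)^2}{(\gamma+1/k+\bar\kappa)^2}\ge c'\gamma^2\min\{U/r,\ U/B^2\}.
$$

If $r=1$, the minimum is $U/B^2$. Otherwise, $U/r\ge1/(2\gamma)$. Both cases give (9). ∎

**Proof of Proposition 1.** Take

$$
r=\left\lfloor\min\left\{\frac U{12T},\ \Big(\frac{U}{96(\nu+1)\sigma BT}\Big)^2\right\}\right\rfloor.
$$

The bound on $T$ ensures that $r\ge1$. Moreover, $T\le k/4$ and $T\bar\kappa\le1/4$.

Draw independent uniform signs $s_A$, and let $f_i(x)=\psi(x)-s_Ax$ on $\mathbb R$ for $i\in A$. Scale by (13) and start at zero. The initial gap is at most $G^2/(8L)\le\Delta$.

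A round either stays in one part or crosses the boundary of every part that it meets. By Lemma 1(a), the expected number of observed parts is at most $T+Tk\bar\kappa\le k/2$. Given the observations, the remaining signs are independent and uniform.

Since $f'(\hat x)=\psi'(\hat x)-\sum_Ap(A)s_A$, we obtain

$$
\mathbb Ef'(\hat x)^2\ge\frac k2\Big(\frac rU\Big)^2\ge\frac r{6U}.
$$

Some choice of signs attains this average, which proves the claim. ∎

**Proof of Proposition 2.** Let $|A|\le U/2$, and let $X$ cover the links leaving $A$. We claim that $|A|\le|X|^2$. This is immediate if $|X|\ge d$. Otherwise, $\mathcal G-X$ has a component containing every client except those in $X$ and the leaves whose two hubs lie in $X$. That component omits at most $|X|^2$ clients and lies on one side of the cut, which proves the claim.

Thus $\kappa(A)\ge\sqrt{|A|}/d$. Since $U=d(d+1)/2$, we get $\Phi\le\gamma^2+\gamma^2d^2/U\le3\gamma^2$.

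For the lower bound, let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Put $q_i=e_j$ if client $i$ is hub $j$, and $q_i=(e_j+e_{j'})/2$ if it is the leaf of hubs $j,j'$. Use (14) with $z_i=q_i-\mathbf 1/d$, and write $q(t)=\sum_ia_i(t)q_i$.

Suppose $S(t)$ contains $h(t)$ hubs. If $h(t)\ge1$, connectivity forces $q(t)$ to put at least half of its mass on those hubs. Otherwise, $S(t)$ is a single leaf. In both cases,

$$
\|q(t)\|^2\ge\frac1{4(1+h(t))}.
$$

By **C4**, the time average of $\mathbb Eh(t)$ is at most one. By Jensen's inequality, the time average of $\mathbb E\|q(t)\|^2$ is at least $1/8$.

The vector $y(t)=x(t)+\mathbf 1/d$ is a probability vector and satisfies $y(t+1)=(1-\theta)y(t)+\theta q(t)$. All entries are nonnegative, so

$$
\|y(t+1)\|^2\ge(1-2\theta)\|y(t)\|^2+\theta^2\|q(t)\|^2.
$$

Summing and using $\|x(t)\|^2=\|y(t)\|^2-1/d$ gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|x(t)\|^2\ge\frac\theta{16}-\frac1d-\frac1{2\theta T}.
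$$

Since $\theta\ge\gamma/8=32/d$, the right side is at least $\theta/64$ for $T\ge32/\theta^2$. ∎
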